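# Localized Stochastic Subgradient Projection Method for Stochastic Equilibrium Problems: Almost Sure Convergence without Monotonicity or Minty Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers the equilibrium problem for the expectation of a random bifunction over a closed convex subset of $\mathbb R^N$. Iiduka proved that the accumulation points of an inexact stochastic subgradient projection method are solutions, provided that one point satisfies a Minty-type inequality for all the sampled bifunctions. We propose a method that uses the same operations per iteration and prove that its whole sequence converges almost surely to a solution whenever a solution exists. No monotonicity, Minty condition, or boundedness of the constraint set is assumed. The bifunctions need only be upper semicontinuous in the first argument, and the subgradients need only slightly more than a first moment. We show that no method has this property under a first moment alone. For bounded constraint sets, $\alpha$-Hölder expectations, and square-integrable subgradients, a variant keeps the almost sure convergence and reaches accuracy $\varepsilon$ after $\mathcal O(\varepsilon^{-2-(N-1)/\alpha}\log(1/\varepsilon))$ samples. This bound is optimal up to the logarithm for every $N\ge2$.

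**Keywords** almost sure convergence · Ky Fan inequality · nonmonotone bifunction · oracle complexity · stochastic equilibrium problem

**Mathematics Subject Classification** 65K15 · 90C15 · 90C26 · 90C33

## 1 Introduction

The equilibrium problem [3] asks for $x^\star\in C$ such that $f(x^\star,y)\ge0$ for all $y\in C$. It contains variational inequalities, fixed point problems, and Nash equilibrium problems. In its stochastic form, $f(x,y)=\mathbb E[F(x,y;\xi)]$ is accessible only through samples. Ky Fan's theorem [12] gives a solution on a compact convex set without any monotonicity.

Convergence theorems for iterative methods assume considerably more. The deterministic methods in [10,17] rely on a Minty solution or a condition of that type. For stochastic variational inequalities, almost sure convergence is known for pseudomonotone operators [16] and for problems whose solutions are all Minty solutions [14]. More recent guarantees use the weak Minty condition [1], or acute angle, growth, or strict copositivity conditions [24,25].

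For general random bifunctions, Iiduka [15] proposed a method that draws one sample $\xi_n$, approximately maximizes $F(\cdot,w_n;\xi_n)$ over the intersection of $C$ with a ball, and takes one projected subgradient step. Let $v_n$ be the approximate maximizer. Part (i) of the main theorem [15, Theorem 3.1] states that, for bounded subgradients, the accumulation points of $(w_n)$ are almost surely solutions if

$$\text{there is }u\in C\text{ such that }F(v_n,u;\xi_n)\le0\text{ for all }n. \tag{1}$$

Parts (ii) and (iii) replace (1) by boundedness of $C$ and (strict) pseudomonotonicity of each realization. Proposition 2.1 below shows that these two parts fail as stated. It also shows that the setting of part (ii) contains every continuous variational inequality on a compact convex set. A method for that setting therefore cannot rely on any structure of $f$.

The present paper gives such a method. Its contributions are as follows.

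- **Convergence (Theorem 3.1).** The whole sequence converges almost surely to a solution, and condition (1) is replaced by the necessary condition that a solution exists. Continuity is weakened to upper semicontinuity, and the subgradients may be heavy-tailed. Each iteration still uses one sample, one inexact maximization, and one projected subgradient step. No samples are stored.
- **Rate (Theorem 3.2).** On bounded sets, a variant has the same convergence property and an explicit high-probability rate for its current iterate. For Lipschitz $f$, the rate is $(\log n/n)^{1/(N+1)}$.
- **Optimality (Proposition 3.1 and Theorem 3.3).** The moment condition cannot be reduced to integrability. The rate is optimal up to the logarithm, even for pseudomonotone realizations and for methods that may use the global maximization step of [15].

Some earlier approaches also avoid structural assumptions. Global minimization of gap functions was studied for deterministic problems in [19]. Regret testing converges almost surely in generic finite games [13]. Sample average approximation [22] solves a complete nonmonotone problem for each sample size, and its solutions approach the solution set but need not converge. Relaxed sample level sets estimate an entire solution set consistently [6], but they require compactness, a uniform convergence rate, and global computations with all the samples. To our knowledge, neither convergence to a single solution in the generality of Theorem 3.1 nor the optimal sample complexity of the general problem has been established before.

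Several ingredients are borrowed. Excluding a neighborhood by taking a supremum inside the expectation goes back to Wald [23] and is used in stochastic branch and bound [21]. The step size is a scalar form of the adaptive rule in [11], and the use of medians is classical [20]. Bisection by topological degree appears in [18] and underlies the optimal algorithm for noiseless Brouwer problems [4]. Proposition 3.1 follows the Baire category approach of Dembo and Peres [9], who found a similar distinction between first and higher moments in hypothesis testing. Theorem 3.3 combines the noiseless lower bound of Chen and Teng [5] with an erasure device like the one in [2].

The generality has a price. Our method differs from that of [15]: it maximizes over small moving balls, and its step sizes are adaptive rather than constant. Its worst-case cost is exponential in $N$, which Theorem 3.3 shows to be unavoidable.

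Section 2 states the problem. Section 3 presents the method and its analysis. Section 4 gives an application to expected risk minimization, and Section 5 concludes.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

We write $B(c,r)$ for a closed Euclidean ball, $P_C$ for the metric projection onto $C$, and $t_+:=\max\{t,0\}$. A bifunction $F$ is *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$. It is *strictly pseudomonotone* if the second inequality is strict for $x\ne y$. A *Minty solution* for $f$ is a point $u\in C$ with $f(v,u)\le0$ for all $v\in C$.

Cubes are closed and parallel to the axes. Halving all sides of a cube gives its $2^N$ *children*. We number the dyadic subcubes of a cube $R$ as $R[k,j]$, $0\le j<2^{Nk}$, so that $R[0,0]=R$ and the children of $R[k,j]$ are $R[k+1,2^Nj+l]$, $0\le l<2^N$. The union of the boundaries of the children of $R$ is denoted by $W(R)$.

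We use three standard facts.

*Hoeffding's inequality.* If $q$ independent events each have probability at most $p$, then at least $(p+t)q$ of them occur with probability at most $e^{-2qt^2}$.

*Centerpoints.* Given $q$ points of $\mathbb R^N$, some point lies in the convex hull of every subfamily that omits fewer than $q/(N+1)$ of them. Indeed, any $N+1$ such subfamilies share a member, so Helly's theorem applies. We call such a point a *centerpoint*.

*Brouwer degree* [8, Chapter 1]. For a continuous $h\colon\partial R\to\mathbb R^N\setminus\{0\}$, let $\deg(h,R)$ be the degree at $0$ of any continuous extension of $h$ to $R$. It is invariant under homotopies that do not vanish on $\partial R$. If $h$ is continuous and nonzero on $W(R)$, then $\deg(h,R)$ is the sum of the degrees on the children. With $I$ the identity, $\deg(I-y,R)$ equals $1$ for $y\in\operatorname{int}R$ and $0$ for $y\notin R$.

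### 2.2 Stochastic equilibrium problem with examples

**Assumption 2.1**

(A1) $C\subset\mathbb R^N$ is nonempty, closed, and convex.

(A2) $\Xi$ is a complete probability space, and $F\colon\mathbb R^N\times\mathbb R^N\times\Xi\to\mathbb R$ is jointly measurable. For all $x,y,\xi$, we have $F(x,x;\xi)=0$, the function $F(\cdot,y;\xi)$ is upper semicontinuous, and the function $F(x,\cdot;\xi)$ is convex.

(A3) A measurable selection $\mathsf G_x(y;\xi)\in\partial F(x,\cdot;\xi)(y)$ is available. For each bounded $X\subset C$, there is an integrable $M_X\ge0$ such that $\|\mathsf G_x(y;\xi)\|\le M_X(\xi)$ for all $x,y\in X$ and all $\xi$.

The subgradient inequalities at $x$ and $y$ give

$$|F(x,y;\xi)|\le M_X(\xi)\|x-y\|\qquad(x,y\in X). \tag{2}$$

Hence $f(x,y):=\mathbb E[F(x,y;\xi)]$ is finite on $C\times C$. It is convex in $y$, and it is upper semicontinuous in $x$ by Fatou's lemma.

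**Problem 2.1** *Find a point of* $\mathrm{EP}(C,f):=\{x\in C: f(x,y)\ge0\text{ for all }y\in C\}$.

If $C$ is bounded, then $\mathrm{EP}(C,f)\neq\emptyset$ by [12]. In that case we measure accuracy by the gap function

$$\gamma(x):=\sup_{y\in C}\,(-f(x,y))\ge0,$$

which vanishes exactly on $\mathrm{EP}(C,f)$.

The choice $F(x,y;\xi)=\langle A(x;\xi),y-x\rangle$ gives stochastic variational inequalities. The choice $F(x,y;\xi)=\sum_i[f_i(y_i,x_{-i};\xi)-f_i(x;\xi)]$ gives Nash equilibrium problems with continuous losses $f_i$ that are convex in the player's own strategy.

The method of [15] takes an $\epsilon_n$-maximizer $v_n$ of $F(\cdot,w_n;\xi_n)$ over $C\cap B(0,1+\max_{i\le n}\|w_i\|)$. With $g_n:=\mathsf G_{v_n}(w_n;\xi_n)\ne0$ and $\lambda_n\in(0,2)$, it sets

$$w_{n+1}=P_C\big[w_n-\lambda_nF(v_n,w_n;\xi_n)\,g_n/\|g_n\|^2\big]. \tag{3}$$

**Proposition 2.1**

(i) *There is a problem with bounded $C$ and strictly pseudomonotone realizations for which no accumulation point of (3), with $\lambda_n=1$ and $\epsilon_n=0$, is a solution.*

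(ii) *For every bounded continuous $A\colon\mathbb R^N\to\mathbb R^N$, the bifunction $\langle A(x),y-x\rangle$ is the expectation of pseudomonotone bifunctions satisfying (A2) and (A3).*

*Proof* (i) Let $C=[-1,1]$, let $\xi=\pm1$ be equiprobable, and put $F(x,y;\xi)=(x+3\xi)(y-x)$. Since $F(x,y;\xi)+F(y,x;\xi)=-(x-y)^2$, the realizations are strictly pseudomonotone. We have $f(x,y)=x(y-x)$, so $\mathrm{EP}(C,f)=\{0\}$. The maximizer over $C$ is $v_n=-\xi_n$, and $g_n=2\xi_n$. Thus (3) gives $w_{n+1}=-\xi_n\in\{-1,1\}$.

(ii) Let $\xi=(i,s)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$, let $b>\sup\|A\|$, and put

$$F(x,y;\xi)=N\,(b+sA_i(x))\,s\,(y_i-x_i).$$

Its sign is that of $s(y_i-x_i)$, so it is pseudomonotone. Its expectation is $\langle A(x),y-x\rangle$. □

Condition (1) fails in example (i), because $\xi_n=1$ forces $u=-1$ and $\xi_n=-1$ forces $u=1$. The example therefore contradicts parts (ii) and (iii) of [15, Theorem 3.1], but not part (i).

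## 3 Localized Stochastic Subgradient Projection Method

### 3.1 Algorithm

**Assumption 3.1**

(C1) Independent samples of $\xi$ are available. The approximate maximizers in Algorithm 1 are selected by a measurable rule from the data of the current run.

(C2) A nondecreasing $\psi\colon[0,\infty)\to[1,\infty)$ with $\psi(t)\to\infty$ is given such that $\mathbb E[M_X\psi(M_X)]<\infty$ for every bounded $X\subset C$.

The single choice $\psi(t)=\log(e+t)$ covers all problems in which each $M_X$ has a moment of some order greater than one. In particular, it covers subgradients that are bounded on bounded sets. This is the algorithm-independent counterpart of [15, (A4)], which bounds the subgradients along the iterates.

Fix $\rho>0$. The basic routine looks for a point $y$ that shows a set $K$ to contain no solution.

> **Algorithm 1** (one run)
>
> **Require:** $c\in C$, a nonempty compact $K\subset C$, a length $m\ge1$, a tolerance $\eta\ge0$
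>
> 1. $y_1:=c$.
> 2. For $j=1,\dots,m$:
>    - Draw a fresh sample $\xi_j$.
>    - Choose $v_j\in K$ with $F(v_j,y_j;\xi_j)\ge\max_{v\in K}F(v,y_j;\xi_j)-\eta$.
>    - Put $g_j:=\mathsf G_{v_j}(y_j;\xi_j)$ and $V_j:=\sum_{i\le j}\|g_i\|^2$.
>    - Put $y_{j+1}:=P_{B(c,\rho)}P_C[y_j-\rho g_j/\sqrt{V_j}]$, or $y_{j+1}:=y_j$ if $V_j=0$.
> 3. Return $S:=\frac1m\sum_{j=1}^mF(v_j,y_j;\xi_j)$ and $\bar y:=\frac1m\sum_{j=1}^my_j$.

For a cube $Q$ with center $z_Q$ and diameter $d_Q$, define

$$c_Q:=P_C(z_Q),\qquad K_Q:=C\cap B(c_Q,d_Q).$$

Since $P_C$ is nonexpansive, $Q\cap C\subset K_Q$.

A *test of $Q$ at level $k$* has parameters $\tau_k>0$, $m_k$, and an odd number $q_k$. It makes $q_k$ independent runs with $c=c_Q$, $m=m_k$, and $\eta=\tau_k/2$. A *ball test* uses $K=K_Q$, and a *point test* uses $K=\{c_Q\}$. The test *accepts* $Q$ if the median of the values $S$ is at least $-\tau_k$, and *rejects* $Q$ otherwise.

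The proposed method uses ball tests with

$$m_k:=16^k,\qquad \tau_k:=\min\{2^k,\psi(2^k)\}^{-1/2},\qquad q_k:=8(N+1)k+1. \tag{4}$$

> **Algorithm 2** (localized stochastic subgradient projection method)
>
> **Require:** $w_0\in C$
>
> 1. $w\leftarrow w_0$ and $(r,k,j)\leftarrow(1,1,0)$.
> 2. Repeat:
>    - With $R:=[-r,r]^N$, apply the ball test at level $k$ to $Q:=R[k,j]$.
>    - If $Q$ is accepted, then $w\leftarrow c_Q$ and $(k,j)\leftarrow(k+1,2^Nj)$.
>    - Else, if $j+1<2^{Nk}$, then $j\leftarrow j+1$.
>    - Else, $(r,k,j)\leftarrow(r+1,k+1,0)$.

We denote by $w_n$ the value of $w$ after $n$ samples have been processed. While $r$ is fixed, the method never returns to a cube that it has rejected. This one-way motion takes the place of the Fejér monotonicity that (1) provides in [15].

### 3.2 Convergence analysis of Algorithm 2

For an integrable $M\ge0$, define

$$\beta(M,m):=\inf_{T\in(0,\infty]}\Big\{m^{-1/2}\,\mathbb E[M^2\mathbf 1_{M\le T}]^{1/2}+\mathbb E[M\mathbf 1_{M>T}]\Big\}.$$

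Taking $T=m^{1/4}$ shows that $\beta(M,m)\to0$ as $m\to\infty$. Under (C2) and (4), the same choice gives

$$\beta(M_X,m_k)\le2^{-k}+\frac{\mathbb E[M_X\psi(M_X)]}{\psi(2^k)}=\mathcal O(\tau_k^2). \tag{5}$$

**Lemma 3.1** *Consider a run with $K\subset Y:=C\cap B(c,\rho)$. Let $M$ be integrable with $\|\mathsf G_x(y;\xi)\|\le M(\xi)$ for $x,y\in Y$, and put $\beta:=\beta(M,m)$.*

(i) *If $K\cap\mathrm{EP}(C,f)\ne\emptyset$, then $\mathbb E[(-S-\eta)_+]\le4\rho\beta$.*

(ii) *Let $u\in Y$, and let $H$ be measurable with $|H|\le2\rho M$ and $F(v,u;\xi)\le H(\xi)$ for all $v\in K$. Then $\mathbb E[(S-\mathbb E[H])_+]\le7\rho\beta$.*

(iii) *If $K=\{c\}$ and $Y=C$, then there is a random variable $\Delta\ge0$ with $\mathbb E[\Delta]\le7\rho\beta$ such that*

$$|S+\gamma(c)|\le\Delta,\qquad f(c,\bar y)\le-\gamma(c)+\Delta.$$

*Proof* The projection of a point of $C$ onto $B(c,\rho)$ lies on the segment joining that point to $c$. Hence $P_{B(c,\rho)}P_C$ is a nonexpansive map into $Y$ that fixes $Y$, and all $y_j$ lie in $Y$.

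Let $\mathcal F_j$ be generated by $\xi_1,\dots,\xi_j$, and put $M_j:=M(\xi_j)$. Suppose that $Z_j$ is $\mathcal F_j$-measurable and $|Z_j|\le2\rho M_j$. Split $Z_j$ according to whether $M_j\le T$. Use orthogonality of martingale differences for the first part and the triangle inequality for the second. This gives

$$\mathbb E\Big|\frac1m\sum_j\big(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}]\big)\Big|\le4\rho\beta. \tag{6}$$

Also, $\sqrt{V_m}\le(\sum_jM_j^2\mathbf 1_{M_j\le T})^{1/2}+\sum_jM_j\mathbf 1_{M_j>T}$. Jensen's inequality then gives $\mathbb E[\sqrt{V_m}]\le m\beta$.

For $u\in Y$ and $V_j>0$, nonexpansivity yields

$$\langle g_j,y_j-u\rangle\le\frac{\sqrt{V_j}}{2\rho}\big(\|y_j-u\|^2-\|y_{j+1}-u\|^2\big)+\frac{\rho\|g_j\|^2}{2\sqrt{V_j}}.$$

Sum by parts, using $\|y_j-u\|\le2\rho$ and $\sum_j\|g_j\|^2/\sqrt{V_j}\le2\sqrt{V_m}$. We obtain $\sum_j\langle g_j,y_j-u\rangle\le3\rho\sqrt{V_m}$. By the subgradient inequality,

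$$S\le\frac1m\sum_jF(v_j,u;\xi_j)+\frac{3\rho\sqrt{V_m}}m. \tag{7}$$

(i) Let $x^\star\in K$ be a solution and put $Z_j:=F(x^\star,y_j;\xi_j)$. Then $S+\eta\ge\frac1m\sum_jZ_j$ and $\mathbb E[Z_j\mid\mathcal F_{j-1}]=f(x^\star,y_j)\ge0$. By (2), estimate (6) applies and proves the claim.

(ii) Bound $F(v_j,u;\xi_j)$ by $H(\xi_j)$ in (7), and apply (6) with $Z_j=H(\xi_j)$.

(iii) Put $\bar f:=\frac1m\sum_jf(c,y_j)$. Convexity gives $-\gamma(c)\le f(c,\bar y)\le\bar f$, and (6) gives $\mathbb E|S-\bar f|\le4\rho\beta$. By (7),

$$\mathbb E[\bar f]=\mathbb E[S]\le f(c,u)+3\rho\beta\qquad(u\in C),$$

so $\mathbb E[\bar f]+\gamma(c)\le3\rho\beta$. Take $\Delta:=|S-\bar f|+\bar f+\gamma(c)$. □

The next lemma shows that accepted cubes can shrink only to solutions. It does not use (C2).

**Lemma 3.2** *Consider a sequence of ball or point tests, each chosen on the basis of earlier samples, with at most $8N2^{Nk}$ tests at level $k$. Suppose that $\tau_k\to0$, $m_k\to\infty$, and $q_k\ge8(N+1)k$. Then, almost surely, the following holds: if $Q_1,Q_2,\dots$ are accepted in distinct tests, $d_{Q_i}\to0$, and $c_{Q_i}\to\bar x$, then $\bar x\in\mathrm{EP}(C,f)$.*

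*Proof* Let $x\in C\setminus\mathrm{EP}(C,f)$. Since $f(x,\cdot)$ is convex and $f(x,x)=0$, there is $u\in C\cap B(x,\rho/2)$ with $f(x,u)<0$. For $0<t\le\rho/2$, define

$$U_t:=\{v\in C:\|v-x\|<t\},\qquad H_t(\xi):=\sup_{v\in U_t}F(v,u;\xi).$$

The function $H_t$ is measurable by the measurable projection theorem. With $M:=M_{C\cap B(x,2\rho)}$, inequality (2) gives $|H_t|\le\rho M$. Upper semicontinuity gives $H_t\downarrow F(x,u;\cdot)$ as $t\downarrow0$. By dominated convergence, we can fix $t$ such that $\mu:=-\mathbb E[H_t]>0$. Put $U:=U_t$.

Consider a test at level $k$ with $K_Q\subset U$. Then $u$ and $K_Q$ lie in $Y=C\cap B(c_Q,\rho)$, and $Y\subset B(x,2\rho)$. Let $k$ be so large that $\tau_k\le\mu/2$ and $14\rho\beta(M,m_k)/\mu\le1/4$. By Lemma 3.1(ii) and Markov's inequality, each run has $S\ge-\tau_k$ with probability at most $1/4$, conditionally on the history before the test. By Hoeffding's inequality, $Q$ is accepted with conditional probability at most $e^{-q_k/8}\le e^{-(N+1)k}$.

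Since $\sum_k8N2^{Nk}e^{-(N+1)k}<\infty$, almost surely only finitely many tests with $K_Q\subset U$ end in acceptance.

By the Lindelöf property, countably many such relatively open sets $U$ cover $C\setminus\mathrm{EP}(C,f)$. Discard the corresponding null sets. If $\bar x$ belonged to one of these sets $U$, then $K_{Q_i}\subset U$ for all large $i$, which is impossible. Since $\bar x\in C$, it is a solution. □

A *sweep* of a cube $R$ is a walk that starts at some $R[k,0]$. From $R[k,j]$, it either *descends* to $R[k+1,2^Nj]$ or *passes* the cube and moves to $R[k,j+1]$. It ends when it passes a cube $R[k,2^{Nk}-1]$. For each value of $r$, Algorithm 2 performs a sweep of $[-r,r]^N$.

**Lemma 3.3** *If a sweep ends, the cubes that it has passed cover $R$. If it does not end, it descends infinitely often, and the centers of the visited cubes converge.*

*Proof* Associate with $R[k,j]$ the interval $[j2^{-Nk},(j+1)2^{-Nk})$. Inclusion of intervals corresponds to inclusion of cubes. Let $t:=j2^{-Nk}$. A descent leaves $t$ unchanged, and a pass moves $t$ to the right endpoint of the current interval.

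If the sweep ends, the intervals of the passed cubes partition $[0,1)$. Every cube of the finest visited level then lies in a passed cube, which proves the first claim.

Otherwise $k\to\infty$, because each level has finitely many cubes. For fixed $l$ and $k\ge l$, the current cube lies in $R[l,\lfloor2^{Nl}t\rfloor]$. The integer $\lfloor2^{Nl}t\rfloor$ is bounded and nondecreasing, so it is eventually constant. Since $l$ is arbitrary, the centers form a Cauchy sequence. □

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumptions 2.1 and 3.1 hold, and let $(w_n)$ be generated by Algorithm 2.*

(i) *If $\mathrm{EP}(C,f)\ne\emptyset$, then almost surely $r$ is eventually constant and $(w_n)$ converges to a point of $\mathrm{EP}(C,f)$.*

(ii) *If $C$ is bounded, then $(w_n)$ converges almost surely to a point of $\mathrm{EP}(C,f)$.*

(iii) *If $\mathrm{EP}(C,f)=\emptyset$, then $r\to\infty$ almost surely.*

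*Proof* The level increases whenever $r$ does. Hence $r\le k$, and all tests at level $k$ concern distinct subcubes of a single cube $[-r,r]^N$. There are at most $2^{Nk}$ such tests, and their cubes satisfy $d_Q\le2\sqrt N\,k2^{-k}$.

Consider the event that $r$ is eventually constant. On this event the last sweep does not end. By Lemma 3.3, infinitely many cubes are accepted and their centers converge. Since $P_C$ is continuous, $(w_n)$ converges. By Lemma 3.2, the limit belongs to $\mathrm{EP}(C,f)$, except on a null set. This proves (iii).

For (i), it remains to show that $r$ is almost surely bounded. Fix $x^\star\in\mathrm{EP}(C,f)$ and put $M:=M_{C\cap B(x^\star,2\rho)}$. Consider a tested cube $Q\ni x^\star$ whose level $k$ is so large that $2\sqrt N\,k2^{-k}\le\rho$. Then

$$x^\star\in K_Q\subset C\cap B(c_Q,\rho)\subset B(x^\star,2\rho).$$

By Lemma 3.1(i) with $\eta=\tau_k/2$, each run has $S<-\tau_k$ with conditional probability at most $8\rho\beta(M,m_k)/\tau_k$. By (5), this is at most $1/4$ for large $k$. Hence $Q$ is rejected with conditional probability at most $e^{-(N+1)k}$.

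At most $2^N$ cubes tested at level $k$ contain $x^\star$. Therefore, almost surely, only finitely many tests reject a cube that contains $x^\star$. By Lemma 3.3, every completed sweep with $r\ge\|x^\star\|_\infty$ includes such a test. Thus only finitely many sweeps are completed, which proves (i).

Assertion (ii) follows from (i) and Ky Fan's theorem. □

**Remark 3.1** The maximization step cannot be omitted in this generality. On $C=\mathbb R$, let $F_a(x,y)=y-x$ for $x\ne a$, and let $F_a(a,y)=|y-a|$. This bifunction satisfies our assumptions, and its only solution is $a$. Run any method based on point evaluations on the bifunction $y-x$. Only countably many points are queried, or are its limit, with positive probability. For every other $a$, the method behaves identically on $F_a$ and fails almost surely.

### 3.3 Convergence rate analysis

In this subsection $N\ge2$, the set $C$ has diameter at most $D$, and $\rho:=D>0$. Let $L,\sigma>0$ and $\alpha\in(0,1]$. The rate will be proved under the following condition.

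**Assumption 3.2** $\mathbb E[M_C^2]\le\sigma^2$, and $|f(x,y)-f(x',y)|\le L\|x-x'\|^\alpha$ for all $x,x',y\in C$.

Testing all points of a sufficiently fine grid would take about $\varepsilon^{-2-N/\alpha}$ samples. We save one dimension by sweeping only the walls $W(R)$. The rejections on the walls determine a child of $R$ with nonzero degree, and the search continues in that child.

Let $R_0:=w_0+[-2D,2D]^N$, so that $C\subset\operatorname{int}R_0$. Its subcubes at level $k$ have diameter $d_k:=4\sqrt N\,D2^{-k}$. For $\delta\in(0,1)$, we use point tests with

$$\tau_k:=2Ld_k^\alpha,\qquad m_k:=\Big\lceil\big(56(N+1)D\sigma/\tau_k\big)^2\Big\rceil. \tag{8}$$

We take $q_k$ to be the least odd integer satisfying

$$q_k\ge2(N+1)^2\big((N+1)k+\log(8N/\delta)\big). \tag{9}$$

When $Q$ is rejected, we record a centerpoint $y_Q\in C$ of the $q_k$ outputs $\bar y$. At the end of a sweep of $R$, we define

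$$\phi(x):=\frac{\sum_Q(d_Q-\|x-z_Q\|)_+\,y_Q}{\sum_Q(d_Q-\|x-z_Q\|)_+}\qquad(x\in W(R)), \tag{10}$$

where the sums run over the cubes rejected in that sweep.

> **Algorithm 3** (bisection variant)
>
> **Require:** $w_0\in C$ and the parameters $D,L,\alpha,\sigma,\delta$
>
> 1. $w\leftarrow w_0$, $R\leftarrow R_0$, and $(\ell,k,j)\leftarrow(0,1,0)$.
> 2. Repeat:
>    - Put $Q:=R[k-\ell,j]$. If $Q$ meets $W(R)$, apply the point test at level $k$ to $Q$. Otherwise skip $Q$.
>    - If $Q$ is accepted, then $w\leftarrow c_Q$ and $(k,j)\leftarrow(k+1,2^Nj)$.
>    - Else, if $j+1<2^{N(k-\ell)}$, then $j\leftarrow j+1$.
>    - Else, form $\phi$ by (10). If $\ell<k$, the map $\phi$ has no fixed point in $W(R)$, and some child $R'$ has $\deg(I-\phi,R')\ne0$, then $(R,\ell,j)\leftarrow(R',\ell+1,0)$. If not, switch permanently to Algorithm 2 with parameters (4).

By Lemma 3.3, the cubes rejected in a completed sweep cover $W(R)$. Hence the denominator in (10) is positive, and $\phi\colon W(R)\to C$ is continuous. The centerpoints and degrees require no further samples. We count samples only and do not estimate the arithmetic cost of these computations.

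**Theorem 3.2** *Suppose that Assumptions 2.1 and 3.1 hold, and let $(w_n)$ be generated by Algorithm 3.*

(i) *Whether or not Assumption 3.2 holds, $(w_n)$ converges almost surely to a point of $\mathrm{EP}(C,f)$.*

(ii) *Suppose that Assumption 3.2 holds. With probability at least $1-\delta$, simultaneously for all $0<\varepsilon\le\min\{LD^\alpha,\sigma D\}$, we have $\gamma(w_n)\le\varepsilon$ whenever*

$$n\ge\Lambda\Big(\frac{LD^\alpha}{\varepsilon}\Big)^{(N-1)/\alpha}\Big(\frac{\sigma D}{\varepsilon}\Big)^2\log\frac{2LD^\alpha}{\delta\varepsilon},$$

*where $\Lambda$ depends only on $N$ and $\alpha$. In particular, on this event,*

$$\gamma(w_n)=\mathcal O\big((\log n/n)^{\alpha/(N-1+2\alpha)}\big).$$

*Proof* We first count the tests made before a possible switch. For each coordinate, at most four layers of the cubes $R[k-\ell,j]$ meet the three walls orthogonal to that coordinate. Each value of $\ell$ belongs to only one cube $R$. Hence the number of tests at level $k$ is at most

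$$\sum_{\ell=0}^k4N2^{(N-1)(k-\ell)}\le8N2^{(N-1)k}. \tag{11}$$

Each level has finitely many steps, so it ends with either an acceptance or a switch.

(i) If a switch occurs, Theorem 3.1(ii) applies to the subsequent samples. Otherwise infinitely many cubes are accepted. If $R$ changes infinitely often, the cubes $R$ are nested and shrink to a point. If $R$ is eventually constant, Lemma 3.3 applies to its sweep. In both cases the centers of the accepted cubes converge. By (8), (9), and (11), Lemma 3.2 applies and shows that the limit of $(w_n)$ is almost surely a solution.

(ii) *Step 1: accuracy of the tests.* Call a test at level $k$ *accurate* if fewer than $q_k/(N+1)$ of its runs have $\Delta>\tau_k/4$, with $\Delta$ as in Lemma 3.1(iii). Taking $T=\infty$ gives $\beta(M_C,m)\le\sigma/\sqrt m$. By (8), each run therefore has $\Delta>\tau_k/4$ with conditional probability at most

$$\frac{28D\sigma}{\tau_k\sqrt{m_k}}\le\frac1{2(N+1)}.$$

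By Hoeffding's inequality and (9), the test is inaccurate with conditional probability at most $\delta e^{-(N+1)k}/(8N)$. In view of (11), all point tests are accurate with probability at least $1-\delta$. We work on this event.

In an accurate test, the median of the values $S$ is within $\tau_k/4$ of $-\gamma(c_Q)$. Hence

$$Q\text{ accepted}\ \Longrightarrow\ \gamma(c_Q)\le5\tau_k/4. \tag{12}$$

If $Q$ is rejected, then $\gamma(c_Q)>3\tau_k/4$. The centerpoint $y_Q$ lies in the convex hull of the outputs of the runs with $\Delta\le\tau_k/4$. Therefore

$$f(c_Q,y_Q)\le-\gamma(c_Q)+\tau_k/4<-\tau_k/2=-Ld_k^\alpha.$$

The Hölder condition and the nonexpansivity of $P_C$ now give

$$Q\text{ rejected}\ \Longrightarrow\ f(P_Cx,y_Q)<0\quad\text{for all }x\in B(z_Q,d_Q). \tag{13}$$

*Step 2: no switch occurs.* Call a continuous map $\varphi\colon E\to C$ *admissible on $E$* if $f(P_Cx,\varphi(x))<0$ for all $x\in E$. Such a map has no fixed point, because a fixed point would lie in $C$, where $f(x,x)=0$. Convex combinations of admissible maps are admissible. Consequently, all maps $\varphi$ admissible on the boundary of a cube give the same degree of $I-\varphi$ on that cube.

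We prove by induction that the current cube $R$ has the following property:

$$\deg(I-\varphi,R)\ne0\quad\text{for every }\varphi\text{ admissible on }\partial R. \tag{14}$$

For $R_0$, the maps $(1-t)\varphi+tw_0$, $t\in[0,1]$, take their values in $C\subset\operatorname{int}R_0$. The degree is therefore $1$.

Suppose that (14) holds and the sweep of $R$ ends. If $\ell=k$, the last rejected cube is $R$ itself. By (13), the constant map $y_R$ is admissible on all of $R$. Then $y_R\notin R$ and $\deg(I-y_R,R)=0$, contradicting (14). Thus $\ell<k$.

By (13) and convexity, the map $\phi$ in (10) is admissible on $W(R)$. Hence it has no fixed point there, and $\deg(I-\phi,R)\ne0$. By additivity, some child has nonzero degree. The algorithm therefore does not switch, and the selected child satisfies (14).

*Step 3: counting samples.* Let $k_*$ be the least integer with $\tau_{k_*}\le4\varepsilon/5$. Since $\tau_0>\varepsilon$, we have $k_*\ge1$ and $\tau_{k_*}>2\varepsilon/5$. It follows that

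$$2^{k_*}<4\sqrt N\,(5LD^\alpha/\varepsilon)^{1/\alpha}.$$

By Step 2, every level ends with an acceptance. By (11), level $k_*$ ends after at most

$$16N\,2^{(N-1)k_*}q_{k_*}m_{k_*}$$

samples. From then on, (12) gives $\gamma(w_n)\le\varepsilon$. Substituting (8) and (9) proves the assertion. □

### 3.4 Optimality of the moment condition and of the rate

The function $\psi$ in (C2) may grow arbitrarily slowly. The next result shows that it cannot be removed, even for linear optimization on an interval.

**Proposition 3.1** *Let $C=[-1,1]$ and $F(x,y;\xi)=\xi(y-x)$. Consider any method whose output $w_n\in C$ is a measurable function of the first $n$ samples and of independent internal randomness. There is an integrable law of $\xi$ on $\mathbb Z$ for which $(w_n)$ does not converge almost surely to a solution.*

*Proof* Let $\mathcal P$ be the set of integrable laws on $\mathbb Z$, with the complete metric $\sum_i(1+|i|)|P(i)-P'(i)|$. The subset $\mathcal P_0$ of laws with mean zero is closed. The function $h_n(P):=\mathbb E_P[w_n]$ is continuous for the unweighted $\ell^1$ distance.

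Suppose that the method succeeds for every $P\in\mathcal P$. Then $h_n(P)$ always converges. Its limit is $-1$ if $P$ has positive mean and $1$ if $P$ has negative mean. The sets

$$E_l:=\{P\in\mathcal P:|h_n(P)-h_l(P)|\le1/2\text{ for all }n\ge l\}$$

cover $\mathcal P$ and are relatively closed for the $\ell^1$ distance. By Baire's theorem, some $E_l$ contains a neighborhood in $\mathcal P_0$, for the weighted metric, of some $P_0\in\mathcal P_0$.

Write $\delta_i$ for the unit mass at $i$. For $t\in(0,1)$ and integers $i\ge1$, put

$$P_t^\pm:=(1-t)P_0+t\delta_{\pm1},\qquad P_{t,i}^\pm:=\frac{i}{i+t}P_t^\pm+\frac t{i+t}\delta_{\mp i}.$$

The laws $P_{t,i}^\pm$ have mean zero. Their weighted distance from $P_0$ is $\mathcal O(t)$, uniformly in $i$. Hence they belong to $E_l$ when $t$ is small.

As $i\to\infty$, they converge in $\ell^1$ to $P_t^\pm$, so $P_t^\pm\in E_l$. Since $P_t^\pm$ has mean $\pm t$, we obtain $h_l(P_t^+)\le-1/2$ and $h_l(P_t^-)\ge1/2$. Letting $t\to0$ contradicts the continuity of $h_l$ at $P_0$. □

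For the lower bound, an *oracle call* is defined as follows. The method chooses $y\in C$ and a nonempty compact $K\subset C$. A fresh sample $\xi$ is drawn. The oracle returns an exact maximizer $v$ of $F(\cdot,y;\xi)$ over $K$, together with $F(v,y;\xi)$ and $\mathsf G_v(y;\xi)$. The method learns about the problem only through these calls, and it must work however ties are broken. This model includes iteration (3) and Algorithms 2 and 3.

We use the following result of Chen and Teng. Let $Z=\{0,h,\dots,1\}^N$ with $h=1/(\nu-1)$. A *discrete Brouwer function* is a map $u\colon Z\to\{0,\pm e_1,\dots,\pm e_N\}$ such that $z+hu(z)\in Z$ for all $z$, and $\|u(z)-u(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le h$. Every such map has a zero.

**Fact** [5, Theorem 2.2]. *For $N\ge2$, there is $\Lambda_0>0$ such that, for all sufficiently large $\nu$, every randomized algorithm that finds a zero of a discrete Brouwer function by querying its values needs at least $\Lambda_0\nu^{N-1}$ queries in expectation on some input.*

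**Theorem 3.3** *Let $N\ge2$ and $\alpha\in(0,1]$. There are $\Lambda_1,\Lambda_2>0$, depending only on $N$ and $\alpha$, with the following property. Let $C$ be a cube of diameter $D$, and let $0<\varepsilon\le\Lambda_1\min\{LD^\alpha,\sigma D\}$. Suppose that a randomized method makes at most $n$ oracle calls and returns $w\in C$ with $\mathbb P[\gamma(w)\le\varepsilon]\ge2/3$ for every problem that satisfies Assumptions 2.1 and 3.2 and has continuous pseudomonotone realizations. Then*

$$n\ge\Lambda_2\Big(\frac{LD^\alpha}{\varepsilon}\Big)^{(N-1)/\alpha}\Big(\frac{\sigma D}{\varepsilon}\Big)^2.$$

*Proof* Translations and dilations of the variables preserve $LD^\alpha$, $\sigma D$, and the gap. We may thus take $C=[-1,2]^N$ and $D=3\sqrt N$. Put

$$a:=2\varepsilon,\qquad\nu:=1+\big\lfloor(L/(7Na))^{1/\alpha}\big\rfloor,\qquad p:=(5Na/\sigma)^2.$$

For small $\Lambda_1$, we have $p\le1$, and $\nu$ is as large as required.

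*Step 1: the expected bifunction.* Let $u$ be a discrete Brouwer function on $Z$. Let $\chi_z$, $z\in Z$, be the multilinear hat functions of the grid, and let $\pi$ be the projection onto $[0,1]^N$. Define

$$\bar u(x):=\sum_z\chi_z(\pi x)u(z),\qquad f(x,y):=-a\langle\bar u(x),y-x\rangle.$$

We have $\|\bar u\|\le1$, and $\bar u$ is $(2\sqrt N/h)$-Lipschitz. Hence, for $x,x',y\in C$,

$$|f(x,y)-f(x',y)|\le7Na\min\{1,\|x-x'\|/h\}\le L\|x-x'\|^\alpha.$$

The boundary condition on $u$ implies that $\bar u_i(x)\le0$ if $x_i\ge1$, and $\bar u_i(x)\ge0$ if $x_i\le0$. Thus, for $x\in C$, the point with coordinates $x_i+\operatorname{sign}\bar u_i(x)$ belongs to $C$. It follows that $\gamma(x)\ge a\|\bar u(x)\|_1$.

The values of $u$ at the vertices of a grid cell never include two opposite unit vectors. If none of these values is zero, then $\|\bar u(x)\|_1=1$ whenever $\pi x$ lies in that cell. Consequently,

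$$\gamma(w)\le\varepsilon\ \Longrightarrow\ \text{every grid cell containing }\pi w\text{ has a zero of }u\text{ among its vertices}. \tag{15}$$

*Step 2: the realizations.* Let $b$, $i$, and $s$ be independent. Here $b$ is Bernoulli with mean $p$, $i$ is uniform on $\{1,\dots,N\}$, and $s$ is a uniform sign. Given these variables, let $\zeta_z\in\{1,5\}$, $z\in Z$, be independent with

$$\mathbb P[\zeta_z=5\mid b,i,s]=\tfrac12-\tfrac14su_i(z)\in[\tfrac14,\tfrac34].$$

With $\xi:=(b,i,s,(\zeta_z))$ and $\zeta(x):=\sum_z\chi_z(\pi x)\zeta_z\in[1,5]$, define

$$F(x,y;\xi):=\frac{Nab}p\,\zeta(x)\,s\,(y_i-x_i).$$

Since $\mathbb E[\zeta(x)\mid b,i,s]=3-s\bar u_i(x)$, the expectation of $F$ is $f$. The realizations are continuous and affine in $y$. They are pseudomonotone because their sign is that of $bs(y_i-x_i)$. Finally, $M_C:=5Nab/p$ bounds the gradients and satisfies $\mathbb E[M_C^2]=\sigma^2$.

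*Step 3: simulating a call.* We show that a call $(K,y)$ can be answered with an expected number of at most $\Lambda_3p$ queries to $u$, where $\Lambda_3$ depends only on $N$.

Draw $b,i,s$. If $b=0$, return any fixed point of $K$, with value and gradient zero. No query is needed.

Suppose that $b=1$. For each closed grid cell $\Gamma$ such that $K_\Gamma:=K\cap\pi^{-1}(\Gamma)$ is nonempty, put

$$t_\Gamma:=\max_{v\in K_\Gamma}s(y_i-v_i).$$

On $K_\Gamma$, the function $\zeta(v)s(y_i-v_i)$ is at most $\max\{t_\Gamma,5t_\Gamma\}$. Call $\Gamma$ *extreme* if either $t_\Gamma\ge0$ and $\zeta_z=5$ at all its vertices, or $t_\Gamma<0$ and $\zeta_z=1$ at all its vertices. In an extreme cell the bound is attained.

Visit these cells in order of decreasing $t_\Gamma$. At each new vertex $z$, query $u(z)$ and draw $\zeta_z$. Stop at the first extreme cell, or when all cells have been visited. No later cell can contain a larger value. A maximizer over the visited sets $K_\Gamma$ is therefore a maximizer over $K$, and its value and gradient are known.

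The order of the cells does not depend on $(\zeta_z)$. Each cell is extreme with probability at least $4^{-2^N}$. Among any $l$ cells, at least $l/2^N$ have pairwise disjoint vertex sets, as one sees by grouping them according to the parities of their positions. Hence more than $l$ cells are visited with probability at most $(1-4^{-2^N})^{l/2^N}$. This is summable in $l$, and $b=1$ has probability $p$, so the claim follows.

*Step 4: conclusion.* Simulate the method, and then query the $2^N$ vertices of a cell containing $\pi w$. By (15), this finds a zero with probability at least $2/3$. Repeat independently until a zero is found. The expected number of queries is at most $\frac32(\Lambda_3pn+2^N)$ for every $u$.

By the Fact, this quantity is at least $\Lambda_0\nu^{N-1}$. For large $\nu$, we obtain $n\ge\Lambda_0\nu^{N-1}/(3\Lambda_3p)$. Substituting the values of $\nu$ and $p$ completes the proof. □

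For fixed $N$, $\alpha$, and $\delta$, Theorems 3.2 and 3.3 agree in their dependence on $L$, $D$, $\sigma$, and $\varepsilon$, up to the logarithm. The hard instances have a bounded constraint set and pseudomonotone realizations, so they belong to the setting of [15, Theorem 3.1(ii)].

## 4 Application to expected risk minimization

Let $\xi=(a,b)\in\mathbb R^N\times\mathbb R$ be a random observation, and let $\mathcal R$ be a Lipschitz penalty. Consider the expected risk

$$\Theta(w):=\tfrac12\mathbb E[(\langle a,w\rangle-b)^2]+\mathcal R(w).$$

An example is the capped overlapping group penalty in [15, Section 4], which is modified there in order to obtain pseudomonotonicity. Here no modification is needed.

With $\mathcal R^\circ$ denoting the Clarke directional derivative, define

$$F(x,y;\xi):=(\langle a,x\rangle-b)\langle a,y-x\rangle+\mathcal R^\circ(x;y-x).$$

By [7, Proposition 2.1.1], $F$ is upper semicontinuous in $x$ and convex in $y$. In general it is not continuous in $x$. We may take $M_X$ to be a constant multiple of $1+\|a\|^2+b^2$, and we have $f(x,y)=\Theta^\circ(x;y-x)$. Every local minimizer of $\Theta$ over $C$ belongs to $\mathrm{EP}(C,f)$. Theorem 3.1 therefore gives the following.

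**Corollary 4.1** *Suppose that $a$ and $b$ have finite moments of some order greater than two, and that $\Theta$ has a local minimizer over the closed convex set $C$. Then Algorithm 2, with $\psi(t)=\log(e+t)$, converges almost surely to a single point $x^\star\in C$ satisfying $\Theta^\circ(x^\star;y-x^\star)\ge0$ for all $y\in C$.*

## 5 Conclusion and future work

We localized the inexact maximization step of the stochastic subgradient projection method and combined it with a one-way search through dyadic cubes. The resulting sequence converges almost surely to a solution of every solvable problem satisfying Assumptions 2.1 and 3.1. The moment condition cannot be weakened to integrability. On bounded sets, a bisection variant also attains the optimal sample complexity up to a logarithmic factor.

The results concern convergence and sample complexity, and we have not tested the methods numerically. It remains open whether the logarithm in Theorem 3.2 is necessary. It would also be useful to have a method that keeps the guarantee of Theorem 3.1 and automatically attains dimension-free rates when a Minty solution exists.

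## References

1. Alacaoglu, A., Kim, J.-H.: Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531 (2026)
2. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming **199**, 165–214 (2023)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. The Mathematics Student **63**, 123–145 (1994)
4. Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point. Journal of the ACM **55**(3) (2008)
5. Chen, X., Teng, S.-H.: Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088 (2007)
6. Chernozhukov, V., Hong, H., Tamer, E.: Estimation and confidence regions for parameter sets in econometric models. Econometrica **75**, 1243–1284 (2007)
7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
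8. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
9. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Annals of Statistics **22**, 106–117 (1994)
10. Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
11. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. Journal of Machine Learning Research **12**, 2121–2159 (2011)
12. Fan, K.: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)
13. Germano, F., Lugosi, G.: Global Nash convergence of Foster and Young's regret testing. Games and Economic Behavior **60**, 135–154 (2007)
14. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. Advances in Neural Information Processing Systems **33** (2020)
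15. Iiduka, H.: Inexact stochastic subgradient projection method for stochastic equilibrium problems with nonmonotone bifunctions: Application to expected risk minimization in machine learning. Journal of Global Optimization **80**, 479–505 (2021)
16. Iusem, A.N., Jofré, A., Oliveira, R.I., Thompson, P.: Extragradient method with variance reduction for stochastic variational inequalities. SIAM Journal on Optimization **27**, 686–724 (2017)
17. Iusem, A.N., Sosa, W.: Iterative algorithms for equilibrium problems. Optimization **52**, 301–316 (2003)
18. Kearfott, R.B.: An efficient degree-computation method for a generalized method of bisection. Numerische Mathematik **32**, 109–127 (1979)
19. Lucidi, S., Passacantando, M., Rinaldi, F.: Solving non-monotone equilibrium problems via a DIRECT-type approach. Journal of Global Optimization (2022). doi:10.1007/s10898-021-01121-z
20. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
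21. Norkin, V.I., Pflug, G.C., Ruszczyński, A.: A branch and bound method for stochastic global optimization. Mathematical Programming **83**, 425–450 (1998)
22. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory, 2nd edn. SIAM, Philadelphia (2014)
23. Wald, A.: Note on the consistency of the maximum likelihood estimate. Annals of Mathematical Statistics **20**, 595–601 (1949)
24. Xiao, Z., Shanbhag, U.V.: Computing equilibria in stochastic nonconvex and non-monotone games via gradient-response schemes. arXiv:2504.14056 (2025)
25. Xiao, Z., Shanbhag, U.V., Xie, Y.: Stochastic linesearch methods for stochastic variational inequality problems: Parameter-free schemes and non-monotone variants. arXiv:2610.41065 (2026)
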